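\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=.9in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Eer}{E_{\mathrm{er}}}
\title{\textbf{Erasing a hidden singlet without a catalyst}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How much noise erases one singlet if neither party knows where it is? Given a separable catalyst, convex splitting erases entanglement at a rate equal to the regularized relative entropy of entanglement. We show that the loss of the catalyst can cost an unbounded factor. For every sufficiently large $d$ there is a mixture of singlets on $\mathbb C^d\otimes\mathbb C^d$ whose erasure by random local unitaries takes at least $c\log_2d$ random bits per copy, where $c>0$ is an absolute constant. One bit per copy suffices with a catalyst, and no state in this dimension needs more than $\log_2d$. The bound allows collective unitaries and arbitrary pure local ancillas. Below it, the fidelity with every separable state decays exponentially in the number of copies. Thus the entanglement erasure of Groisman, Popescu, and Winter is not bounded by any dimension-independent function of the entanglement cost. A second example disproves their conjecture that exact and approximate erasure produce entropy at the same rate, again by an unbounded factor.
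\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and motivation}
How much noise does it take to destroy entanglement? In the model of Groisman, Popescu, and Winter~\cite{GPW}, Alice and Bob hold many copies of a state. They draw a common random index, apply local unitaries that depend on it, and forget the index. The least rate of randomness that leaves a nearly product state is the quantum mutual information. The least rate that leaves a nearly separable state is called the \emph{entanglement erasure} $\Eer$. Groisman et al.\ evaluated it for pure states and raised several questions about mixed states. Is $\Eer$ monotone under local operations? Is it related to the regularized relative entropy of entanglement $E_R^\infty$, as suggested in~\cite{HHH}? They also conjectured that reaching an exactly separable state takes no more entropy than reaching a nearly separable one, and they described this conjecture as a major open problem~\cite[after Theorem~III.4]{GPW}.

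The convex-split lemma of Anshu, Devabathini, and Jain~\cite{ADJ} settled a modified problem. Berta and Majenz~\cite{BM} and Anshu, Hsieh, and Jain~\cite{AHJ} gave the parties a separable catalyst, consisting of decoys among which the entangled system is hidden at a random position. The optimal rate is then $E_R^\infty$. Wilde recently reduced the analysis of this hiding experiment to binary hypothesis testing, with no dependence on dimension~\cite{Wilde}. For a state with at most one ebit per copy, his bound certifies erasure with one random bit per copy in any dimension.

Our question is how much of this performance is owed to the decoys. They are not needed to erase total correlation or the entanglement of a pure state~\cite{GPW}. A related gap is known for conditional correlations, where the cost of reaching a Markov chain can exceed the catalytic cost of reaching a recoverable state~\cite{WSM,BBMW}. For entanglement, the converse bounds in~\cite{BM,AHJ} hold with arbitrary separable catalysts and so stop at $E_R^\infty$. We give a converse that grows with the dimension while the entanglement stays bounded.

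\subsection{Summary of results}
Our main example $\rho$ is a singlet embedded in one of many two-dimensional subspaces of $\mathbb C^d$, with no record of the choice. Its entanglement cost $E_C$ is at most one. For all sufficiently large $d$, Theorem~\ref{thm:main} and Corollary~\ref{cor:cost} give
\begin{equation}
 E_R^\infty(\rho)\le E_C(\rho)\le1,\qquad c\log_2d\le\Eer(\rho)\le\log_2d .
\end{equation}
The constant $c>0$ is absolute, and we do not compute it. The upper bound holds for every state, so the separation has the largest possible order. If Alice is told the subspace, one bit suffices. Hence discarding a classical register can raise $\Eer$ by an arbitrarily large amount. Corollary~\ref{cor:entropy} gives a lower bound of the same order when the parties pay for the entropy they produce instead of the randomness they use. It follows that a catalyst which removes the gap must itself have entropy of order $\log_2d$ per copy.

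The difficulty is that the unitaries act on all $n$ copies at once. Theorem~\ref{thm:rigid} describes every operator that carries a nonnegligible fraction of the hidden subspaces to other hidden subspaces with nonnegligible amplitude. Such an operator acts on the hidden qubits as a permutation of the copies times a sum of operators on few qubits. Here ``nonnegligible'' includes exponentially small quantities $d^{-\delta n}$. We then deform the singlet with a complex parameter and apply the maximum principle to show that these operators leave entanglement behind.

Our second example is a convex-split state, with a singlet hidden at one of $k\ge2$ positions, together with one spare decoy. Theorem~\ref{thm:exact} shows that its approximate erasure produces at most $\log_2e$ bits of entropy per copy. Its exact erasure produces at least $\frac12\log_2k-6$. This disproves the conjecture of~\cite{GPW}.

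\subsection{Paper organization}
Section~\ref{sec:state} defines the hidden singlet and states the converse. Section~\ref{sec:converse} derives it from the rigidity theorem, which we prove in Section~\ref{sec:rigid}. Section~\ref{sec:exact} compares exact and approximate erasure. Appendix~\ref{sec:frame} constructs the subspaces.

\section{The hidden singlet and the cost of erasing it}\label{sec:state}
All spaces are finite dimensional. We write $\norm\cdot$ for the operator norm or the norm of a vector, $\norm\cdot_p$ for Schatten and $\ell_p$ norms, and $H$ for von Neumann entropy in bits. The fidelity is $F(\rho,\sigma)\coloneqq\norm{\sqrt\rho\sqrt\sigma}_1^2$. The symbol $C$ denotes an absolute constant that may change from line to line.

A \emph{local randomizing map} with $K$ terms has the form
\begin{equation}\label{eq:map}
 \mathcal R(\cdot)=\sum_{i=1}^Kp_i\,(U_i\otimes V_i)(\cdot)(U_i\otimes V_i)^\dagger ,
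\end{equation}
where $(p_i)$ is a probability distribution and $U_i,V_i$ are unitaries. Let $K(n,\varepsilon)$ be the least $K$ for which some such map takes $\rho^{\otimes n}$ to within normalized trace distance $\varepsilon$ of a separable state. Then
\begin{equation}
 \Eer(\rho)\coloneqq\sup_{\varepsilon>0}\limsup_{n\to\infty}\tfrac1n\log_2K(n,\varepsilon).
\end{equation}
In Sections~\ref{sec:state}--\ref{sec:rigid} we also allow $U_i,V_i$ to be isometries into larger spaces. This gives the parties free pure ancillas.

\subsection{Choosing the subspace}
Let $q$ be an even integer, and set $d\coloneqq q^6$ and $m\coloneqq q^7$. The set of \emph{labels} is $\mathcal Y\coloneqq\{1,\ldots,m/2\}$, and the set of \emph{letters} is $\mathcal A\coloneqq\mathcal Y\times\{0,1\}$. The partner of $a=(y,\ell)$ is $\bar a\coloneqq(y,1-\ell)$. We assign a vector to each letter. There are more letters than dimensions, and the overlaps have no approximate symmetry. Write $\mathbf J$ for the all-ones matrix.

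\begin{lemma}[An asymmetric family of vectors]\label{lem:frame}
For every sufficiently large even $q$ there are unit vectors $\alpha_a\in\mathbb R^d$, $a\in\mathcal A$, whose overlaps $G(a,b)\coloneqq\langle\alpha_a|\alpha_b\rangle$ are nonnegative and satisfy the following.
\begin{enumerate}
\item[(i)] $G(a,\bar a)=0$, $G(a,b)\le7q^{-2}$ for $a\ne b$, and $\sum_bG(a,b)\le2q^3$.
\item[(ii)] As matrices, $[G(a,b)^2]\le3I+\mathbf J/d$ and $[G(a,b)G(\bar a,\bar b)]\le2I$.
\item[(iii)] $\sum_a|\langle\alpha_a|v\rangle|^{7/2}\le C\norm v^{7/2}$ for all $v\in\mathbb C^d$.
\item[(iv)] For every $L\subseteq\mathcal A$ and every injection $h:L\to\mathcal A$,
\[
 \sum_{a,b\in L:\ h(a)\ne a}G(a,b)\,G(h(a),h(b))\le300m .
\]
\end{enumerate}
\end{lemma}
Appendix~\ref{sec:frame} gives the proof. Fix such a family and define
\begin{equation}\label{eq:state}
 |\phi_y\rangle\coloneqq\frac{\alpha_{(y,0)}\otimes\alpha_{(y,1)}-\alpha_{(y,1)}\otimes\alpha_{(y,0)}}{\sqrt2},\qquad
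 \rho\coloneqq\frac2m\sum_{y\in\mathcal Y}|\phi_y\rangle\langle\phi_y| .
\end{equation}
By (i), the map $W_y|\ell\rangle\coloneqq\alpha_{(y,\ell)}$ is a real isometry from $\mathbb C^2$ to $\mathbb C^d$. Thus each $\phi_y$ is a singlet, and $E_C(\rho)\le1$.

For words $s\in\mathcal A^n$ and $y\in\mathcal Y^n$ we use the symbols $\alpha_s$, $G(s,\tilde s)$, and $W_y$ for the corresponding products over the $n$ sites. Minkowski's inequality shows that the $\ell_2\to\ell_p$ norm is multiplicative for $p\ge2$. Hence (iii) gives
\begin{equation}\label{eq:sparse}
 \sum_{s\in\mathcal A^n}|\langle\alpha_s|v\rangle|^{7/2}\le C^n\norm v^{7/2}.
\end{equation}

\subsection{Erasure with and without decoys}
We use the following case of~\cite[Corollary~3.4]{Wilde}. Let $\mu_{AB}$ and $\tau_A$ be states and $0<\varepsilon<1$. Place $\mu_{AB}$ at a uniformly random one of $K$ positions, with $\tau_A$ at the others. The result is within normalized trace distance $\varepsilon$ of $\tau_A^{\otimes K}\otimes\mu_B$ whenever
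\begin{equation}\label{eq:split}
 K\ge\frac1{8\varepsilon}\,2^{D_H^{1-\varepsilon/2}(\mu_{AB}\Vert\tau_A\otimes\mu_B)} .
\end{equation}
Here $2^{-D_H^{1-\varepsilon/2}}$ is the least acceptance probability of the second state among tests that accept the first with probability at least $\varepsilon/2$.

Let $\tau$ be the uniform mixture of the product vectors $\alpha_a\otimes\alpha_{\bar a}$. Then $\rho\le2\tau$. By \eqref{eq:split} with a trivial reference, the parties can erase $\rho^{\otimes n}$ by hiding it at one of $K=\lceil2^n/(4\varepsilon^2)\rceil$ positions among separable decoys $\tau^{\otimes n}$. They use $n+O(1)$ random bits. Without decoys they need far more.

\begin{theorem}[Erasure without a catalyst]\label{thm:main}
There are absolute constants $c>0$, $q_0$, and $n_0$ with the following property. Let $q\ge q_0$ be even, let $n\ge n_0$, and let $\rho$ be the state in \eqref{eq:state}. If $\mathcal R$ has the form \eqref{eq:map} with isometries $U_i,V_i$ and $K\le m^{cn}$, then every separable state $\varsigma$ satisfies
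\begin{equation}
 F(\mathcal R(\rho^{\otimes n}),\varsigma)\le2^{-n/10}.
\end{equation}
\end{theorem}
We give two consequences before the proof.

\begin{corollary}[Unbounded cost and failure of monotonicity]\label{cor:cost}
For every sufficiently large $d$ there is a state on $\mathbb C^d\otimes\mathbb C^d$ with $E_C\le1$ and $c\log_2d\le\Eer\le\log_2d$. It is obtained from a state with $\Eer\le1$ by discarding a classical register held by Alice.
\end{corollary}
\begin{proof}
Take the largest even $q$ with $q^6\le d$ and embed \eqref{eq:state}. For large $d$ we have $m\ge d$, so Theorem~\ref{thm:main} gives the lower bound. Dephasing Alice's system with $d$ unitaries gives the upper bound. If Alice also holds $y$, she can apply $I-2|\alpha_{(y,1)}\rangle\langle\alpha_{(y,1)}|$, controlled on $y$, with probability one half. The result is separable.
\end{proof}

\begin{corollary}[Entropy production and the size of a catalyst]\label{cor:entropy}
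Let $q\ge q_0$ be even and $n\ge\max\{n_0,41\}$. Let $\tau'$ be any separable state, possibly trivial, and let $\mathcal R$ have any number $K$ of terms. If $\sigma\coloneqq\mathcal R(\rho^{\otimes n}\otimes\tau')$ is within normalized trace distance $1/4$ of a separable state, then
\begin{equation}
 \log_2K+H(\tau')\ge H(\sigma)-nH(\rho)\ge\tfrac c4\,n\log_2m-1 .
\end{equation}
\end{corollary}
\begin{proof}
The first inequality is the usual bound on the entropy of a mixture. Since $\tau'$ is a mixture of product vectors, $\sigma$ is the average of a finite ensemble of images of $\rho^{\otimes n}$ under local isometries. This ensemble has Holevo information $\chi\coloneqq H(\sigma)-nH(\rho)$. Apply \eqref{eq:split} with $\varepsilon=1/2$, taking $A$ to be the classical index and $\tau_A$ its distribution. The distance controlled by \eqref{eq:split} is then the expected distance between $\sigma$ and an empirical average of independent samples. Data processing gives $D_H^{3/4}\le4(\chi+1)$. So the average of some $\lceil2^{4\chi+2}\rceil$ members is within $1/2$ of $\sigma$. Its fidelity with a separable state is at least $1/16$, and Theorem~\ref{thm:main} forces $2^{4\chi+3}>m^{cn}$.
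\end{proof}

\section{A converse from four overlaps}\label{sec:converse}
How can two terms of \eqref{eq:map} interfere? On Alice's side their overlap is the qubit operator $W_{y'}^TU_j^\dagger U_iW_y$. If these operators were all scalars, the hidden qubits would be untouched. They need not be scalars, since the parties can permute the copies or attack a few of them. The next theorem says that little else is possible.

A permutation $\pi$ of the sites acts on words and on tensor factors, with $\pi W_y=W_{\pi y}\pi$. Write $d_H$ for Hamming distance. An operator on $n$ qubits has \emph{degree at most $r$} if it is a sum of operators that each act on at most $r$ qubits.

\begin{theorem}[Rigidity of the hidden subspaces]\label{thm:rigid}
For every $\kappa>0$ there is $\delta\in(0,\kappa)$ such that the following holds when $q$ and $n$ exceed a constant depending only on $\kappa$. For every contraction $M$ on $(\mathbb C^d)^{\otimes n}$ there are a set $\mathcal P$ of at most $m^{\kappa n}$ permutations and an exceptional subset of $\mathcal Y^n$ of density at most $m^{-\delta n}$. For every $y$ outside this subset and every $y'\in\mathcal Y^n$, one of the following holds.
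\begin{enumerate}
\item[(a)] $\norm{W_{y'}^TMW_y}\le m^{-\delta n}$.
\item[(b)] There are $\pi\in\mathcal P$ with $d_H(y',\pi y)\le\kappa n$ and an operator $B$ of degree at most $\kappa n$ such that $\norm{W_{y'}^TMW_y-\pi B}\le m^{-\delta n}$.
\end{enumerate}
\end{theorem}

We apply this theorem to the purity of a marginal, which is a sum of products of four overlaps. Truncating a superposition can increase its norm greatly, because the terms of \eqref{eq:map} need not be orthogonal. We therefore truncate only in the Schatten $4$-norm and use the normalization of the untruncated vectors.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\kappa\coloneqq1/240$ and the corresponding $\delta$. Set $\eta\coloneqq m^{-\delta n}$ and $c\coloneqq\delta/1000$. Apply Theorem~\ref{thm:rigid} to the $2K^2$ contractions $U_j^\dagger U_i$ and $V_j^T\overline V_i$. Let $\mathcal P$ now denote the union of their sets of permutations.

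\emph{Discarding rare labels.}
Call $y\in\mathcal Y^n$ \emph{bad} if it is exceptional for one of these contractions. Also call it bad if $d_H(y,\pi y)\le4\kappa n$ for some product $\pi$ of four elements of $\mathcal P$ that moves more than $20\kappa n$ sites. Fix such a $\pi$ and consider the equations $y_t=y_{\pi(t)}$ at the moved sites, omitting one equation per cycle. At least $10\kappa n$ equations remain. For uniform $y$ they hold independently, each with probability $2/m$. At least $6\kappa n$ of them must hold if $d_H(y,\pi y)\le4\kappa n$. Hence, for large $q$, the bad words have density at most
\begin{equation}\label{eq:bad}
 2K^2\eta+(2K^2m^{\kappa n})^4\,2^n(2/m)^{6\kappa n}\le4^{-n}.
\end{equation}

\emph{Deforming the singlet.}
Identify bipartite vectors with their coefficient matrices. For $k=(i,y)$ and $\theta\in\mathbb C$, define
\begin{equation}
 \phi_k(\theta)\coloneqq U_iW_y\,w\,W_y^TV_i^T,\qquad
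 w\coloneqq\left[\frac1{\sqrt2}\begin{pmatrix}0&e^{\theta/2}\\-e^{-\theta/2}&0\end{pmatrix}\right]^{\otimes n}.
\end{equation}
Then $\norm{\phi_k(\theta)}_2^2=\cosh^n(\re\theta)$. The output $\mathcal R(\rho^{\otimes n})$ is the mixture of the vectors $\phi_k(0)$ with probabilities $p_k\coloneqq p_i(2/m)^n$.

Write $\varsigma$ as a finite mixture of product vectors $\xi_x$ with probabilities $r_x$, adding terms of probability zero if needed. By Uhlmann's theorem there is an isometric matrix $(\Gamma_{xk})$ such that the root fidelity equals $\sum_{x,k}\sqrt{r_xp_k}\,\Gamma_{xk}\langle\xi_x|\phi_k(0)\rangle$. Set $z_x(k)\coloneqq\Gamma_{xk}\sqrt{p_k}$ if the word in $k$ is not bad, and $z_x(k)\coloneqq0$ otherwise. For any coefficient vector $z$, write
\begin{equation}
 \chi_z(\theta)\coloneqq\sum_kz(k)\phi_k(\theta),\qquad
 \Theta_z(\theta)\coloneqq\Tr\!\left[\bigl(\chi_z(\theta)\chi_z(\bar\theta)^\dagger\bigr)^2\right].
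\end{equation}
The function $\Theta_z$ is a Laurent polynomial in $e^{\theta/2}$. The overlap of $\chi_z(0)$ with a product vector is at most $\norm{\chi_z(0)}\le\Theta_z(0)^{1/4}$. Cauchy--Schwarz and \eqref{eq:bad} therefore give
\begin{equation}\label{eq:fidelity}
 \sqrt{F(\mathcal R(\rho^{\otimes n}),\varsigma)}\le2^{-n}+\Bigl(\sum_x\Theta_{z_x}(0)^{1/2}\Bigr)^{1/2}.
\end{equation}
Since $\Gamma$ is isometric, $\sum_x\norm{z_x}^2\le1$ and $\sum_x\norm{\chi_{z_x}(\theta)}_2^2\le\cosh^n(\re\theta)$. Also $|\Theta_z(\theta)|^{1/2}\le\norm{\chi_z(\theta)}_2\norm{\chi_z(\bar\theta)}_2$. Thus
\begin{equation}\label{eq:global}
 \sum_x|\Theta_{z_x}(\theta)|^{1/2}\le\cosh^n(\re\theta).
\end{equation}
This bound contains no factor of $K$. From now on $|\re\theta|\le1$.

\emph{Removing the small coefficients.}
Let $z$ be a unit vector supported on indices whose words are not bad. Write $z=z'+z''$, where $z'$ keeps the entries of modulus greater than $\eta^{1/8}$. Then $\norm{z'}_1\le\eta^{-1/8}$ and $\norm{z''}_{7/3}\le\eta^{1/56}$. For fixed $i$, the vector $\phi_k(\theta)$ is a combination of $2^n$ isometric images of the vectors $\alpha_s\otimes\alpha_{\bar s}$. The second bound in Lemma~\ref{lem:frame}(ii) therefore gives
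\begin{equation}\label{eq:two-norm}
 \norm{\chi_u(\theta)}_2\le KC^n\norm u\qquad\text{for every coefficient vector }u .
\end{equation}
By \eqref{eq:sparse} and Cauchy--Schwarz, the overlaps of the $\phi_k(\theta)$ with any unit product vector have $\ell_{7/4}$ norm at most $KC^n$. H\"older's inequality gives $\norm{\chi_{z''}(\theta)}\le KC^n\eta^{1/56}$. Together with \eqref{eq:two-norm}, this yields $\norm{\chi_{z''}(\theta)}_4\le KC^n\eta^{1/112}$. H\"older's inequality for Schatten norms now shows that
\begin{equation}\label{eq:truncate}
 |\Theta_z(\theta)-\Theta_{z'}(\theta)|\le K^4C^n\eta^{1/112}.
\end{equation}

\emph{Following the qubits around four overlaps.}
Expand $\Theta_{z'}$ over four indices $(i_1,y_1),\ldots,(i_4,y_4)$. Apart from its coefficient, each term is
\begin{equation}\label{eq:cycle}
 \Tr[w\,T_1\,w^T\,T_2\,w\,T_3\,w^T\,T_4],\qquad T_j\coloneqq W_{y_j}^TM_jW_{y_{j+1}},
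\end{equation}
where $y_5\coloneqq y_1$ and each $M_j$ is one of our $2K^2$ contractions. If some $T_j$ satisfies alternative (a), replace the term by zero. Otherwise replace each $T_j$ by the operator $\pi_jB_j$ from alternative (b). In both cases the error is at most $C^n\eta$.

In the second case, $\pi\coloneqq\pi_1\pi_2\pi_3\pi_4$ satisfies $d_H(y_1,\pi y_1)\le4\kappa n$. Since $y_1$ is not bad, $\pi$ moves at most $20\kappa n$ sites. Permutations commute with $w$ and $w^T$ and preserve degree, so we can collect them on the left of \eqref{eq:cycle}. Expand the four operators $B_j$ into terms on at most $\kappa n$ qubits. In each resulting trace, at least $r\coloneqq\lceil9n/10\rceil$ sites are fixed by $\pi$ and untouched by these terms. Each such site contributes the factor $\frac12\cosh2\theta$.

The errors sum to at most $C^n\eta\norm{z'}_1^4\le C^n\eta^{1/2}$. Combine this with \eqref{eq:truncate}, use $K\le\eta^{-1/1000}$, and restore the norm of $z_x$. For large $q$ we obtain Laurent polynomials $Q_x$ in $e^{\theta/2}$ such that
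\begin{equation}\label{eq:divisible}
 \bigl|\Theta_{z_x}(\theta)-(\cosh2\theta)^rQ_x(\theta)\bigr|\le16^{-n}\norm{z_x}^4\qquad(|\re\theta|\le1).
\end{equation}

\emph{Applying the maximum principle.}
On the lines $\re\theta=\pm1$ we have $|\cosh2\theta|\ge\sinh2$. There \eqref{eq:global} and \eqref{eq:divisible} give
\begin{equation}
 \sum_x|Q_x(\theta)|^{1/2}\le\frac{\cosh^n(1)+4^{-n}}{(\sinh2)^{9n/20}}\le2e^{-n/7}.
\end{equation}
The left side is a subharmonic function of $e^{\theta/2}$ on an annulus, so the same bound holds at $\theta=0$. By \eqref{eq:divisible}, $\sum_x\Theta_{z_x}(0)^{1/2}\le3e^{-n/7}$. Substitution into \eqref{eq:fidelity} proves the theorem for large $n$.
\end{proof}

\section{Operators that preserve the hidden subspaces}\label{sec:rigid}
It remains to prove Theorem~\ref{thm:rigid}. The main task is to locate the large matrix elements $\langle\alpha_{s'}|M|\alpha_s\rangle$. We show that they must follow a permutation of the sites.

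\begin{theorem}[Large matrix elements follow a permutation]\label{thm:match}
For every $\kappa>0$ there is $\delta>0$ such that the following holds for $q,n\ge1/\delta$. Let $M$ be a contraction, let $T\subseteq\mathcal A^n$ have at least $m^{(1-\delta)n}$ elements, and let $g:T\to\mathcal A^n$ be injective. Suppose that
\begin{equation}\label{eq:large}
 |\langle\alpha_{g(s)}|M|\alpha_s\rangle|\ge m^{-\delta n}\qquad(s\in T).
\end{equation}
Then one permutation $\pi$ satisfies $d_H(g(s),\pi s)\le\kappa n$ for at least $m^{(1-\kappa)n}$ words $s\in T$.
\end{theorem}

It suffices to prove the conclusion eventually along any sequence of instances with $\delta\to0$ and $q,n\to\infty$. The notation $o(\cdot)$ refers to this sequence, so factors $C^n$ are $m^{o(n)}$. Increasing $\delta$ if necessary, we assume $m^\delta\ge6$ and $\delta n\to\infty$. Let $X$ be uniform on $T$ and set $Z\coloneqq g(X)$. Writing $H_m$ for Shannon entropy in base $m$, we have $H_m(X)=H_m(Z)=n-o(n)$.

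A \emph{particle} is a pair $(t,a)$ consisting of a site and a letter. We identify a word with its set of $n$ particles. A \emph{partial word} is a subset of a word, and the words containing it form a \emph{subcube}.

\subsection{Fixing some of the input letters}
Fixing input letters confines $M\alpha_s$ to a small subspace. Because $m$ is much larger than $d$, this nearly fixes the same number of output letters.

\begin{lemma}[Subcubes go to subcubes]\label{lem:cube}
For every set $S$ of sites and every value of $X_S$ there is a list $\mathcal L(S,X_S)$ of at most $m^{49\delta n}$ partial words, each with at least $|S|-6\delta n$ particles. For each $S$, the word $Z$ contains a member of $\mathcal L(S,X_S)$ with probability at least $1-m^{-\delta n}$.
\end{lemma}
\begin{proof}
Fix $S$ and the value of $X_S$, and put $j\coloneqq n-|S|$. The vectors $M\alpha_s$ with this restriction lie in a subspace of dimension at most $d^j$. By \eqref{eq:large}, each corresponding $\alpha_{g(s)}$ has a projection of norm at least $m^{-\delta n}$ on that subspace. Let $\Omega$ be any set of at least $m^{j-2\delta n}$ of these words $g(s)$. Apply Cauchy--Schwarz to the operator $\sum_{u\in\Omega}|\alpha_u\rangle\langle\alpha_u|$ and the projector on the subspace. Then use the tensor power of the first bound in Lemma~\ref{lem:frame}(ii). This gives
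\begin{equation}
 m^{-4\delta n}|\Omega|^2d^{-j}\le\sum_{u,v\in\Omega}G(u,v)^2\le6^n|\Omega|\max_Qd^{-\dim Q}|\Omega\cap Q| ,
\end{equation}
where $Q$ ranges over subcubes and $\dim Q$ counts their free sites. Hence some $Q$ satisfies
\begin{equation}
 |\Omega\cap Q|\ge m^{-5\delta n}\,|\Omega|\,m^{\frac67(\dim Q-j)} .
\end{equation}
The bound $|\Omega\cap Q|\le|\Omega|$ gives $\dim Q\le j+6\delta n$. The bound $|\Omega\cap Q|\le m^{\dim Q}$ gives $\dim Q\ge j-49\delta n$. It follows that $|\Omega\cap Q|\ge m^{j-49\delta n}$.

Start with all the words $g(s)$ in question, of which there are at most $m^j$. Remove such subcubes until fewer than $m^{j-2\delta n}$ words remain. This takes at most $m^{49\delta n}$ subcubes, whose fixed particles form the list. Over all values of $X_S$, at most $m^{n-2\delta n}$ words remain uncovered.
\end{proof}

\subsection{From sets of letters to single letters}
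Lemma~\ref{lem:cube} resembles a direct-product test with exponentially small soundness~\cite{DL}, except that the output positions are unknown. We need to find a single source for each output particle. The proof uses the specialists algorithm of Freund et al.~\cite{FSSW} and the spectral argument behind the stability theorems in~\cite{FKN,ADFS}. It also uses orthogonality of one-site contributions, as does~\cite[Lemma~3.2]{Wilde}.

\begin{lemma}[A map on particles]\label{lem:particle}
There are a set $T'\subseteq T$ of size $m^{n-o(n)}$ and an injective partial map $h$ on particles such that $|h(s)\cap g(s)|=n-o(n)$, uniformly for $s\in T'$.
\end{lemma}
\begin{proof}
Fix $p\in(0,1/4)$. Let $S$ contain each site independently with probability $p$, independently of $X$.

\emph{Predicting single particles.}
Put $\gamma\coloneqq\delta^{1/3}$. Give the members of $\mathcal L(S,X_S)$ equal weights summing to one, and read the letters of $Z$ in a uniformly random order. At any stage, call $(t,a)$ a \emph{candidate} if the members containing it have positive weight and carry at least a fraction $m^{-\gamma}$ of the weight of all members using site $t$. On reading $Z_t$, transfer the weight of the members using $t$ proportionally to those containing $(t,Z_t)$. Discard that weight if no member of positive weight can receive it.

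A member $P\subseteq Z$ never loses weight. It gains a factor of at least $m^\gamma$ whenever we read one of its particles that is not a candidate. This happens at most $49\delta n/\gamma$ times. Stop after a uniformly random number of steps in $\{0,\ldots,\lceil\gamma n\rceil-1\}$. The next site is uniform among the unread sites, so the expected number of unread particles of $P$ that are not candidates is at most $49\gamma n$.

We can therefore fix the order and a set $R$ of at most $\gamma n$ read sites with the following property. The candidate set $\mathcal C(S)$ is determined by $(S,X_S,Z_R)$, has at most $m^\gamma$ particles per site, and satisfies
\begin{equation}\label{eq:predict}
 \Ex|Z\cap\mathcal C(S)|\ge pn-o(n).
\end{equation}

\emph{Disjoint sets predict different particles.}
For disjoint $S_1,S_2$, let $P\coloneqq Z\cap\mathcal C(S_1)\cap\mathcal C(S_2)$. Given either $X_{S_1}$ or $X_{S_2}$, this partial word has at most $m^{|R|}(1+m^\gamma)^n=m^{o(n)}$ possible values. The mutual information between $X_{S_1}$ and $X_{S_2}$ is $o(n)$ in base $m$, since $H_m(X)=n-o(n)$. Hence $H_m(P)=o(n)$. The inequality $H_m(Z)\le H_m(P)+n-\Ex|P|$ now gives
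\begin{equation}\label{eq:disjoint}
 \Ex|Z\cap\mathcal C(S_1)\cap\mathcal C(S_2)|=o(n),
\end{equation}
uniformly in $S_1,S_2$.

\emph{Finding an influential site.}
For fixed $X$ and any particle $u$, let $f_u(S)$ be the indicator of $u\in\mathcal C(S)$. Expand it in the orthonormal basis of products of the variables
$\xi_t\coloneqq(\mathbf 1_{\{t\in S\}}-p)/\sqrt{p(1-p)}$.
Write $\mu_u$ for its mean and $\hat f_u(t)$ for its linear coefficients. Let $\nu_u$ be the sum of its squared coefficients of degree at least two.

Draw $S_1,S_2$ by assigning each site independently to $S_1$, to $S_2$, or to neither, with probabilities $p,p,1-2p$. The two copies of $\xi_t$ have correlation $-\lambda$, where $\lambda\coloneqq p/(1-p)$. Parseval's identity gives
\begin{equation}
 \Ex[f_u(S_1)f_u(S_2)]\ge(1+\lambda)\mu_u(\mu_u-p)+(\lambda-\lambda^3)\nu_u .
\end{equation}
Average over $X$ and a uniform particle $u\in Z$. The left side is $o(1)$ by \eqref{eq:disjoint}, and the average of $\mu_u$ is at least $p-o(1)$ by \eqref{eq:predict}. Since $\mu_u(\mu_u-p)=(\mu_u-p)^2+p(\mu_u-p)$, we conclude that $\mu_u=p+o(1)$ and $\nu_u=o(1)$ with probability $1-o(1)$.

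For such a pair $(X,u)$, the sum $\sum_t\hat f_u(t)\xi_t$ has variance $p(1-p)+o(1)$. It also lies within $o(1)$ of $-p$ with probability $1-p-o(1)$, because $f_u$ is Boolean. The Berry--Esseen theorem rules this out if all coefficients are small. Hence $\max_t|\hat f_u(t)|\ge2c_p$ for a constant $c_p>0$ depending only on $p$.

\emph{Computing the influence from few letters.}
Draw $S_0$ with density $2p$, and obtain $S$ by keeping each of its elements with probability one half. Define
\begin{equation}
 c_{u,t}\coloneqq\sqrt{p(1-p)}\;\Ex\bigl[f_u(S\cup\{t\})-f_u(S\setminus\{t\})\bigm|S_0\bigr].
\end{equation}
This number is determined by $u$, the particle $(t,X_t)$, and the data $(S_0,X_{S_0},Z_R)$. Its mean over $S_0$ is $\hat f_u(t)$. The variables $\Ex[\xi_t|S_0]$ are independent and centered, with variance at most $1/2$. Since $j2^{1-j}\le1$ for $j\ge1$, orthogonality gives
\begin{equation}\label{eq:bessel}
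 \sum_t\operatorname{Var}_{S_0}(c_{u,t})\le\nu_u,\qquad\sum_t\Ex_{S_0}[c_{u,t}^2]\le\mu_u .
\end{equation}
\emph{Link} $(t,X_t)$ to $u$ when $|c_{u,t}|\ge c_p$. The first bound in \eqref{eq:bessel} shows that, with probability $1-o(1)$, all but $o(n)$ particles of $Z$ are linked to particles of $X$. Sum the second bound over all $u$ and use $\sum_u\mu_u\le nm^\gamma$. With probability $1-o(1)$, the particles of $X$ then have at most $nm^{o(1)}$ links in total.

Fix a suitable $S_0$ with $|S_0|\le3pn$, and fix the most frequent value of $(X_{S_0},Z_R)$ among the words with both properties. The links now form one fixed bipartite graph between input and output particles. We retain $m^{n-3pn-o(n)}$ words. Letting $p\to0$ sufficiently slowly, we retain $m^{n-o(n)}$ words with both properties. From now on $X$ is uniform on these words.

\emph{Making the links injective.}
Choose a source in $X$ for each linked particle of $Z$, and let $P$ be the set of sources used. We can describe $Z$ by giving $P$, at most $n$ of its $nm^{o(1)}$ neighbors, and the $o(n)$ remaining letters. Thus $H_m(Z)\le\Ex|P|+o(n)$. Keeping one link per source gives a matching between $X$ and $Z$ of expected size $n-o(n)$.

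Delete the input particles of degree greater than $m^{\beta}$, with $\beta\to0$ sufficiently slowly. Each word loses $o(n)$ matched links, and at most $nm^{1+\beta}$ links remain. Let $\mathcal B$ consist of the output particles that now have degree greater than $m^{\beta'}$. Then $|\mathcal B|\le nm^{1+\beta-\beta'}$. Describing $Z\cap\mathcal B$ as a subset of $\mathcal B$ gives
\[
 H_m(Z)\le n-(\beta'-\beta)\,\Ex|Z\cap\mathcal B|+o(n).
\]
If $\beta'\to0$ sufficiently slowly, deleting $\mathcal B$ therefore loses $o(n)$ matched links on average. At least half of the words keep a matching of size $n-o(n)$.

The remaining graph has a proper edge coloring with $m^{o(1)}$ colors. For each word, record the color, if any, that its matching uses at each input site and each output site. Let $T'$ consist of the words with the most frequent record. The links whose color is the recorded one at both of their sites define the required injection $h$.
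\end{proof}

\subsection{Recovering the permutation}
The map $h$ might still change letters, or send different letters at one site to many different sites. The sparsity and asymmetry of $G$ exclude both possibilities.

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Take $T'$ and $h$ from Lemma~\ref{lem:particle}. Pass to a subset on which the unmatched sites of $s$ and of $g(s)$, and the letters at those sites, are constant. Contract $M$ with these fixed letters and discard their sites. We obtain a contraction between $n'=n-o(n)$ input sites and $n'$ output sites. We also obtain a set $T''$ of $m^{n-o(n)}$ words with $g(s)=h(s)$, for which \eqref{eq:large} still holds.

Regard $h$ as a bipartite multigraph on the retained sites. Each edge carries one letter at each end, and the letters at any vertex are distinct. Every $s\in T''$ is a perfect matching. Fix $0<\beta<\min\{\kappa,1/14\}$. Call a pair of sites \emph{popular} if at least $m^{1-\beta}$ edges join it. Call an edge \emph{regular} if it joins a popular pair and its two letters agree.

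Suppose that the set $T^*$ of words with at least $\beta n$ irregular edges contains half of $T''$. Form $\sum_{s\in T^*}\zeta_s|\alpha_{g(s)}\rangle\langle\alpha_s|$, with phases $\zeta_s$ aligned with the matrix elements in \eqref{eq:large}. Pair it with $M$ and use $\norm M_2^2\le d^{n'}$. Since $m^2/d=qm$, Cauchy--Schwarz gives
\begin{equation}\label{eq:pairs}
 \sum_{s,\tilde s\in T^*}G(s,\tilde s)\,G(g(s),g(\tilde s))\ge m^{-o(n)}(qm)^{n'} .
\end{equation}

We bound the left side by counting cycles. Two perfect matchings $s,\tilde s$ split into alternating cycles, with a common edge counted as a cycle of length two. Give each vertex the weight $G(a,b)$, where $a,b$ are its two letters. The \emph{score} of a cycle of length $2j$ is the product of its vertex weights, multiplied by $(qm)^{-j}$ and by $m^\beta$ for each irregular edge of $s$. Fix an input site $t$ and sum the scores of all possible cycles through it.

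First let $j=1$. Suppose that $\ell$ edges join $t$ to a given output site. Cauchy--Schwarz and Lemma~\ref{lem:frame}(ii) bound the total weight of the corresponding cycles by $3\ell+\ell^2/d$. The values of $\ell$ sum to at most $m$. So all cycles of length two have weight at most $3m+qm$, and those on unpopular pairs have weight at most $3m+qm^{1-\beta}$. At most $m^\beta$ pairs at $t$ are popular. On each of them, Lemma~\ref{lem:frame}(iv) bounds the weight with an irregular edge of $s$ by $300m$. The total score is at most
\begin{equation}
 \frac{3m+qm+m^\beta(3m+qm^{1-\beta}+300m^{1+\beta})}{qm}=2+o(1).
\end{equation}

Now let $j\ge2$, so that the two letters at every vertex differ. There are at most $m$ choices for the edge of $s$ at $t$. By Lemma~\ref{lem:frame}(i), each of the next $2j-1$ steps has total weight at most $2q^3$, and closing the cycle at $t$ has weight at most $7q^{-2}$. Since $m^\beta\le q^{1/2}$, these cycles have total score at most
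\begin{equation}
 \sum_{j\ge2}7q^{5}(2q^3)^{2j-1}q^{-8j}q^{j/2}=o(1).
\end{equation}

Assign each cycle to its least input site. The sum over pairs $(s,\tilde s)$ of the product of their scores is then at most $4^n$. So the left side of \eqref{eq:pairs} is at most $4^nm^{-\beta^2n}(qm)^{n'}$, a contradiction.

Thus at least half of the words in $T''$ have fewer than $\beta n$ irregular edges. Their regular edges induce at most $(1+m^\beta)^n$ different partial matchings of the sites. Choose the most frequent one and extend it to a permutation $\pi$ of all $n$ sites. Then $d_H(g(s),\pi s)\le\beta n+o(n)$ for $m^{n-\beta n-o(n)}$ words, which proves the theorem.
\end{proof}

\subsection{The action on the hidden qubits}
Once the permutation is known, the subspaces behave like a quantum authentication code~\cite{BCGST}. An operator that does not know the label can seldom alter the qubit and remain in the subspace.

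\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Set $\kappa_1\coloneqq\kappa/71$. Let $\delta_1\le\kappa_1$ be a constant supplied by Theorem~\ref{thm:match} for $\kappa_1$, and put $\delta_2\coloneqq\delta_1/6$.

\emph{Listing the permutations.}
Join $s$ to $s'$ when $|\langle\alpha_{s'}|M|\alpha_s\rangle|\ge m^{-\delta_2n}$. By \eqref{eq:sparse}, this bipartite graph has degrees at most $m^{4\delta_2n}$ for large $q$. Say that $\pi$ \emph{explains} an edge if $d_H(s',\pi s)\le\kappa_1n$. Add permutations to $\mathcal P$ for as long as one explains at least $m^{(1-\kappa_1)n}$ new edges. Then $|\mathcal P|\le m^{2\kappa_1n}$. Fewer than $m^{(1-\delta_2)n}$ edges remain unexplained. Otherwise they would contain a matching of size $m^{(1-\delta_1)n}$, and Theorem~\ref{thm:match} would supply another permutation.

Declare $y$ exceptional if some word $s$ with labels $y$ has an unexplained edge. These $y$ have density at most $2^nm^{-\delta_2n}$. For any other $y$ and any $y'$, either $\norm{W_{y'}^TMW_y}\le2^nm^{-\delta_2n}$ or $d_H(y',\pi y)\le\kappa_1n$ for some $\pi\in\mathcal P$.

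\emph{Bounding the Pauli coefficients.}
For a single site, an operator $N$ on $\mathbb C^d$, and a Pauli matrix $P$, Lemma~\ref{lem:frame}(ii) gives
\begin{equation}\label{eq:pauli}
 \Ex_y\bigl|\tfrac12\Tr[PW_y^TNW_y]\bigr|^2\le\frac{\norm N_2^2}d\times
 \begin{cases}3,&P=I,\\3/q,&P\ne I.\end{cases}
\end{equation}
Indeed, the operators $|\alpha_a\rangle\langle\alpha_a|$ have Gram matrix $[G(a,b)^2]$, whose norm is at most $q+3$. This treats $P=I$. On coefficient vectors orthogonal to the all-ones vector, its quadratic form is at most $3$ times the squared norm. This treats the diagonal traceless Pauli matrix. The operators $|\alpha_a\rangle\langle\alpha_{\bar a}|$ have Gram matrix at most $2I$, which treats the other two.

Each case of \eqref{eq:pauli} bounds the norm of a linear map between Hilbert spaces, so the bounds multiply under tensor products. For a contraction on at most $n$ sites, the coefficient of a Pauli string of weight $j$ consequently has mean square at most $3^nq^{-j}$.

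Fix $\pi\in\mathcal P$, a set $D$ of at most $\kappa_1n$ sites, and the labels of $\pi^{-1}y'$ on $D$. Suppose that $\pi^{-1}y'$ agrees with $y$ outside $D$. Expand $\pi^{-1}W_{y'}^TMW_y$ in matrix units on $D$ and Pauli strings outside $D$. For fixed $y_D$ and a fixed matrix unit, the preceding bound applies to a partial matrix element of $\pi^{-1}M$, which is a contraction. Sum the squared moduli of the coefficients with Pauli weight greater than $70\kappa_1n$ over all these choices. The mean of this sum over $y$ is at most
\begin{equation}
 m^{2\kappa_1n}\cdot2^n\cdot m^{\kappa_1n}\cdot4^n\cdot3^nm^{-10\kappa_1n}=24^nm^{-7\kappa_1n}.
\end{equation}
Declare $y$ exceptional also if the sum exceeds $24^nm^{-6\kappa_1n}$. This adds a set of density at most $m^{-\kappa_1n}$. For all other $y$ and large $q$, deleting these coefficients changes the operator by at most $m^{-\kappa_1n}$ in norm. What remains has degree at most $71\kappa_1n=\kappa n$. The theorem follows with $\delta\coloneqq\delta_2/2$.
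\end{proof}

\section{Exact and approximate erasure}\label{sec:exact}
The state in \eqref{eq:state} is expensive because its copies cannot serve as decoys for one another. We now consider a state that carries its own decoys. They make approximate erasure cheap, but exact erasure remains expensive.

In this section $\mathcal R$ is a map \eqref{eq:map} with unitaries and any number of terms. Groisman et al.\ bounded $\Eer(\mu)$ below and above by the following two quantities, and conjectured that they coincide~\cite[Theorem~III.4]{GPW}:
\begin{align}
 \Delta_{\mathrm{app}}(\mu)&\coloneqq\sup_{\varepsilon>0}\limsup_{n\to\infty}\inf_{\mathcal R,\varsigma}
 \bigl\{\tfrac1nH(\varsigma)-H(\mu):\varsigma\text{ separable},\ \norm{\varsigma-\mathcal R(\mu^{\otimes n})}_1\le\varepsilon\bigr\},\\
 \Delta_{\mathrm{ex}}(\mu)&\coloneqq\liminf_{n\to\infty}\inf_{\mathcal R}
 \bigl\{\tfrac1nH(\varsigma)-H(\mu):\varsigma=\mathcal R(\mu^{\otimes n})\text{ separable}\bigr\}.
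\end{align}
Let $\psi$ be the two-qubit singlet projector and put $\omega\coloneqq(I-\psi)/3$. The state $t\psi+(1-t)\omega$ is separable for $0\le t\le1/2$~\cite{Werner}. Hide the singlet in a block of $k$ pairs and add one spare pair:
\begin{equation}\label{eq:second}
 \mu_k\coloneqq\Bigl(\frac1k\sum_{j=1}^k\omega^{\otimes(j-1)}\otimes\psi\otimes\omega^{\otimes(k-j)}\Bigr)\otimes\omega .
\end{equation}
Alice holds one qubit of every pair, and Bob holds the other. This state is maximally mixed on a subspace of dimension $k3^k$.

\begin{theorem}[Exact erasure can cost arbitrarily more]\label{thm:exact}
For every $k\ge2$, the state in \eqref{eq:second} satisfies
\begin{equation}
 \Delta_{\mathrm{app}}(\mu_k)\le\log_2e,\qquad\Delta_{\mathrm{ex}}(\mu_k)\ge\tfrac12\log_2k-6 .
\end{equation}
\end{theorem}
\begin{proof}
The $n$ blocks contain $N\coloneqq nk$ pairs, which we call the main register.

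\emph{Approximate erasure.}
Put $u\coloneqq\lceil n^{2/3}\rceil$ and $t\coloneqq(n-u)/N$, and reserve $2uk$ spare pairs. Draw $J$ from the binomial distribution with parameters $N$ and $t$. With probability tending to one, $n-2u\le J\le n$. In that event, swap $n-J$ blocks with reserved pairs, leaving exactly $J$ singlets in the main register. Depolarize the reserved positions with random Pauli operators, and permute the $N$ main pairs uniformly. All of these steps are random local unitaries. The distance from the output to the separable state
\begin{equation}
 \varsigma\coloneqq(t\psi+(1-t)\omega)^{\otimes N}\otimes(I/4)^{\otimes2uk}\otimes\omega^{\otimes(n-2uk)}
\end{equation}
tends to zero. Moreover, $\frac1nH(\varsigma)-H(\mu_k)$ tends to $(k-1)\log_2\frac k{k-1}\le\log_2e$.

\emph{Exact erasure.}
Suppose that $\varsigma=\mathcal R(\mu_k^{\otimes n})$ is separable, and set $\varsigma_i\coloneqq(U_i\otimes V_i)^\dagger\varsigma(U_i\otimes V_i)$. Each $\varsigma_i$ is separable and has norm at most $(k3^k)^{-n}$. The entropy production is an average of relative entropies,
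\begin{equation}\label{eq:production}
 H(\varsigma)-nH(\mu_k)=\sum_ip_iD(\mu_k^{\otimes n}\Vert\varsigma_i).
\end{equation}
Fix $i$, and let $b_j$ be the probability of finding exactly $j$ singlets in the main register of $\varsigma_i$. Data processing gives $D(\mu_k^{\otimes n}\Vert\varsigma_i)\ge-\log_2b_n$. The norm bound gives $b_0\le3^N4^n(k3^k)^{-n}=(4/k)^n$.

Let $\mathsf F_S$ swap Alice's and Bob's qubits in a set $S$ of main pairs. On one pair, $(I-\psi)+z\psi=\frac{1+z}2I+\frac{1-z}2\mathsf F$. Therefore
\begin{equation}
 f(z)\coloneqq\sum_jb_jz^j=2^{-N}\sum_S(1+z)^{N-|S|}(1-z)^{|S|}\Tr[\mathsf F_S\varsigma_i].
\end{equation}
Separability makes every trace nonnegative. For purely imaginary $z$ with $|z|\le k^{-1/2}$, it follows that
\begin{equation}
 |f(z)|\le(1+1/k)^{N/2}f(0)\le(4\sqrt e/k)^n .
\end{equation}
The terms of degree greater than $2n$ contribute at most $k^{-n}$. So the truncation of $f$ to degree $2n$ is bounded by $(8/k)^n$ on this segment. By Bernstein's inequality, a polynomial of degree at most $2n$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^{2n}$ on the unit disc. Cauchy's estimate gives the same bound for its coefficients. After rescaling the segment, we obtain
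\begin{equation}
 b_n\le k^{n/2}(1+\sqrt2)^{2n}(8/k)^n\le(47/\sqrt k)^n .
\end{equation}
Substitution into \eqref{eq:production} completes the proof.
\end{proof}

\section{Conclusion}
\subsection{Summary}
With decoys, the cost of erasing a mixture of singlets is at most one bit per copy in any dimension. Theorem~\ref{thm:main} shows that without them it can be a constant fraction of the cost of dephasing an entire local system. The catalyst in~\cite{BM,AHJ} therefore changes the answer by an unbounded factor, and the original entanglement erasure is far from being an entanglement monotone. Theorem~\ref{thm:exact} shows that the two entropy bounds proposed for it in~\cite{GPW} can also be arbitrarily far apart.

\subsection{Future directions}
We have not determined the best constant $c$ or a formula for $\Eer$. Corollary~\ref{cor:entropy} bounds the entropy of a useful catalyst, but leaves open whether a large classically correlated catalyst can replace the quantum decoys. Our converse also excludes communication between the parties. It would be useful to know whether a comparable gap holds for the thermodynamic cost of erasure in~\cite{HHH}, where they may exchange dephased subsystems.

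\appendix
\section{Constructing the subspaces}\label{sec:frame}
This appendix proves Lemma~\ref{lem:frame}. The vectors are quantum fingerprints of a random code~\cite{BCWW}. Their asymmetry is a quantitative form of the asymmetry of random graphs~\cite{ER}.

For each label $y$ and each $j\in\{1,\ldots,q^2\}$, independently choose a uniform ordered pair $(r_j(y,0),r_j(y,1))$ of distinct elements of $\{1,\ldots,q^4\}$. Define
\begin{equation}
 \alpha_a\coloneqq\frac1q\sum_{j=1}^{q^2}|j,r_j(a)\rangle,\qquad N(a,b)\coloneqq q^2G(a,b)=|\{j:r_j(a)=r_j(b)\}| .
\end{equation}
Each estimate below holds with probability tending to one as $q\to\infty$.

\emph{Single overlaps.}
Partners are orthogonal by construction. For letters with different labels, $\Pr\{N(a,b)\ge8\}\le q^{-16}$. A union bound gives $N(a,b)\le7$ for all $a\ne b$. A \emph{cell} is a set $\{a:r_j(a)=v\}$. Its size is binomial with mean $q^3$, so all cells have size at most $2q^3$. Thus $\sum_bG(a,b)\le2q^3$, and each letter has nonzero overlap with at most $2q^5$ letters. This proves (i).

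\emph{Spectral bounds.}
Let $e$ be the uniform unit vector. Then $\alpha_a=q^{-2}e+\beta_a$, where $\beta_a\perp e$ has mean zero and covariance at most $I/d$. We use the matrix Chernoff bound~\cite[Theorem~1.1]{Tropp}. If independent positive $d\times d$ matrices have norm at most one and their expected sum has norm at most $q$, then their sum has norm greater than $2q$ with probability at most $d\,(\mathrm e/4)^q$. Apply it to the sums $|\beta_a\rangle\langle\beta_a|+|\beta_{\bar a}\rangle\langle\beta_{\bar a}|$, one for each label. We obtain
\begin{equation}\label{eq:gram}
 G\le q^{-4}\mathbf J+2qI .
\end{equation}

Fix $a$, condition on the choices for its label, and consider
\begin{equation}
 \sum_{b\ne a}N(a,b)(N(a,b)-1)\qquad\text{and}\qquad\sum_{b\ne a}N(a,b)N(\bar a,\bar b).
\end{equation}
Each sum has mean at most $2q^3$. After truncating $N$ at $7$, different labels contribute independent bounded terms. Chernoff's bound shows that both sums are at most $q^4$ for every $a$. Hence the nonnegative symmetric matrices $[G(a,b)^2-q^{-2}G(a,b)]$ and $[G(a,b)G(\bar a,\bar b)]$ have row sums at most $2$. Together with \eqref{eq:gram}, this proves (ii).

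For a unit vector $v$ and a set $L$ of $r$ letters, (i) and \eqref{eq:gram} give
\begin{equation}
 \sum_{a\in L}|\langle\alpha_a|v\rangle|^2\le\min\{1+7rq^{-2},\ 2q+rq^{-4}\}.
\end{equation}
The $r$th largest squared overlap is at most the right side divided by $r$. Use the first bound for $r\le q^3$ and the second for $q^3<r\le q^7$. Raising to the power $7/4$ and summing proves (iii).

\emph{Asymmetry.}
Fix an injection $h:L\to\mathcal A$. Call two distinct letters \emph{adjacent} if they overlap. Call an adjacent pair $E\subseteq L$ \emph{preserved} if $h(E)$ is adjacent and $h$ does not fix both of its letters. Order the letters with the fixed points of $h$ first, and expose their values $r_j$ in this order.

For a preserved pair $E$, let $v$ be the last letter of $E\cup h(E)$. It is not a fixed point. If $v\in E\cap h(E)$, then $E=\{u,h(u)\}$ for some $u$, and there are at most $m$ such pairs. Otherwise one of $E,h(E)$ equals $\{u,v\}$, and the other has already been exposed when we reach $v$. Thus $u$ lies in the following set $N_v$. It consists of the earlier letters $u$ for which $\{h(u),h(v)\}$ or $\{h^{-1}(u),h^{-1}(v)\}$ is defined, already exposed, and adjacent. The number of preserved pairs is at most $m+2\Sigma$, where
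\begin{equation}
 \Sigma\coloneqq\sum_v\sum_{j=1}^{q^2}|\{u\in N_v:r_j(u)=r_j(v)\}| .
\end{equation}

Set all subsequent terms of $\Sigma$ to zero if an exposed cell ever exceeds size $2q^3$. This changes nothing on the event already established. Until then $|N_v|\le4q^5$. Each of the $q^9$ terms is therefore at most $2q^3$ and has conditional mean at most $4q^5/(q^4-1)\le5q$. The inequality $\exp(x)\le1+2x$ on $[0,1]$ gives $\Ex\exp(\Sigma/(2q^3))\le\exp(5q^7)$. Hence
\begin{equation}
 \Pr\{\Sigma>q^{11}\}\le\exp(5q^7-q^8/2).
\end{equation}
There are at most $(m+1)^m=\exp(O(q^7\log q))$ choices of $(L,h)$. So every $h$ has at most $3q^{11}$ preserved pairs. Each contributes at most $2\cdot49q^{-4}$ to the sum in (iv), and the diagonal contributes at most $m$. The sum is at most $295m$, which completes the proof of Lemma~\ref{lem:frame}.

\end{document}
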